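\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,xspace,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\vA}{\mv A}
\newcommand{\vb}{\mv b}
\newcommand{\vx}{\mv x}
\newcommand{\vu}{\mv u}
\newcommand{\vw}{\mv w}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spark}{\operatorname{spark}}
\newcommand{\listapprox}{\textsc{List-Approx}\xspace}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{\textbf{Sharp Johnson Bounds and Uncertainty Principles\\
for Overlapping Sparse Approximations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

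\begin{document}
\maketitle

\begin{abstract}
We bound the length of a list of $k$-sparse approximations of a unit vector,
each with error at most $\eps$, in which no atom is used more than $R$ times.
For a dictionary of coherence $\mu<1/(2k-1)$, put $\nu=k\mu/(1-(k-1)\mu)$. We
prove that the length is at most $R(1-\nu)/(1-\nu-\eps^2)$ whenever
$\eps^2<1-\nu$. For every $k$ and $R$, these are exactly the values of $\mu$
and $\eps$ for which a dimension-free bound exists, and for every $R$ the bound
is attained for suitable parameters. Up to a factor of $8$, the same bound holds
with the generalized coherence in place of $\nu$, and it then applies at every
sparsity below half the spark. Abo Khamis, Gilbert, Ngo and Rudra had reached
these error radii for disjoint supports only.
\end{abstract}

\section{Introduction}\label{sec:intro}

In sparse approximation one is given a dictionary $\vA\in\R^{m\times N}$, whose
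columns are unit vectors called atoms, and a unit vector $\vb\in\R^m$. The task
is to find $\vx$ with
\begin{equation}\label{eq:problem}
  \|\vA\vx-\vb\|_2\le\eps \qquad\text{and}\qquad \|\vx\|_0\le k .
\end{equation}
The classical theory asks when the answer is unique. If distinct atoms have
inner products of absolute value at most $\mu$, then for $\eps=0$ uniqueness
holds as long as $\mu<1/(2k-1)$~\cite{DE03,GN03}, and it can fail at
$\mu=1/(2k-1)$~\cite{CWX10}. Behind this threshold is an \emph{uncertainty
principle}, which says that two representations of one vector cannot both be very
sparse. There are versions for pairs of bases~\cite{EB02}, for generic
signals~\cite{Tro10} and for approximately sparse coefficients~\cite{SKPB12};
see the survey~\cite{RB18}. Each of these three compares two representations.

Abo Khamis, Gilbert, Ngo and Rudra~\cite{AGNR} asked instead how many supports
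can carry a solution of~\eqref{eq:problem}, in analogy with the Johnson bound
for list decoding~\cite{Joh62}. They observed that a single atom close to $\vb$
can be completed to a solution in a huge number of ways. They therefore studied
$L(\vA,k,\eps,R)$, the largest size $L$ of a list of supports in which every
atom occurs at most $R$ times. Their main bound for overlapping supports is the
following.

\begin{thm}[{\cite[Proposition 3.2]{AGNR}}]\label{thm:old-overlap}
Let $0<\gamma<1$ and $k>1$. If $\vA$ has coherence $\mu$ and
$\eps^2\le1-24(\mu k)^{1-\gamma}$, then
$L(\vA,k,\eps,L^\gamma)\le\big\lceil(11/(1-\eps^2))^{1/(1-\gamma)}\big\rceil$.
\end{thm}

Their version for a general overlap $R=o(L)$~\cite[Theorem 3.3]{AGNR} assumes
$\mu\le1/(2kL)$, a hypothesis that involves the list size itself. For disjoint
supports they obtained a much better result. It is stated in terms of the
generalized coherence $\mu_k(\vA)$ (Definition~\ref{def:coh}) and the functions
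\begin{equation}\label{eq:nu-ell}
  \nu_k(\mu)=\frac{k\mu}{1-(k-1)\mu},\qquad\qquad
  \ell(\theta,\eps)=\frac{1-\theta}{1-\theta-\eps^2}\quad(\eps^2<1-\theta).
\end{equation}

\begin{thm}[{\cite[Theorem 3.7 and Proposition 3.9]{AGNR}}]\label{thm:old-disjoint}
If $\eps^2<1-\mu_k(\vA)$, then $L(\vA,k,\eps,1)\le\ell(\mu_k(\vA),\eps)$. If
$\vA$ has coherence at most $\mu$ and $(k-1)\mu<1$, then
$\mu_k(\vA)\le\nu_k(\mu)$.
\end{thm}

We know of no later improvement of either theorem, and the gap between them is
wide. Theorem~\ref{thm:old-disjoint} has content up to the uniqueness threshold
$\mu k\approx1/2$. Theorem~\ref{thm:old-overlap} needs
$\mu k\le24^{-1/(1-\gamma)}$, which is $1/576$ at $\gamma=1/2$ and tends to zero
as $\gamma\to1$.

\paragraph{Our Contributions.}
We close this gap. Allowing overlap does not reduce the error radius at all. Its
only effect on the coherence bound for disjoint lists is to multiply it by $R$,
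with no further constant. Matching examples determine exactly when the list size
is bounded independently of the dimension.

\paragraph{Our Results.}
Write $\nu=\nu_k(\mu)$.
\begin{itemize}
\item Let $\mu\le1/(2k-1)$. If $\vx_1,\dots,\vx_L$ are $k$-sparse and use each
atom at most $R$ times, then
\[
  \sum_{i=1}^L\|\vA\vx_i-\vb\|_2^2\ \ge\ (1-\nu)(L-R)
\]
(Theorem~\ref{thm:main}). Equality can hold for every such $k$ and $\mu$
whenever $R$ divides $L$. Consequently
$L(\vA,k,\eps,R)\le R\cdot\ell(\nu,\eps)$ for $\eps^2<1-\nu$.

\item Every dictionary satisfies $L(\vA,k,\eps,R)\le8R\cdot\ell(\mu_k(\vA),\eps)$
for $\eps^2<1-\mu_k(\vA)$ (Theorem~\ref{thm:gen}). This makes no assumption on
$\mu k$.

\item The radius $\sqrt{1-\nu}$ is optimal for every $k$ and $R$
(Theorem~\ref{thm:tight}). For fixed $k$, $R$ and $0<\mu<1/(2k-1)$, the
worst-case list size is bounded below this radius, linear in $m$ at it, and at
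least exponential in $m$ above it (Proposition~\ref{prop:beyond}).
\end{itemize}

\paragraph{Our Techniques.}
As in~\cite{AGNR} and in proofs of the Johnson bound, we pass from the maximum
error to the average error. The proof of Theorem~\ref{thm:old-overlap} then
needs all of the up to $kL$ atoms of the list to be jointly well conditioned,
which is the source of the condition $\mu\le1/(2kL)$. We avoid this by comparing
$\|\sum_i\vA\vx_i\|_2^2$ directly with $\sum_i\|\vA\vx_i\|_2^2$.

Estimating these two quantities separately loses a factor that blows up at the
uniqueness threshold. The sharp bound requires cancellation between them. We
capture it in an $\ell_1$ inequality for matrices with sparse rows and sparse
columns (Lemma~\ref{lem:key}), which is the main new ingredient. To prove it, we
share out the squared sum of each column among the entries of that column by
means of the Huber function.

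For the generalized coherence there are no useful entrywise bounds. There we
draw two random members of the list, separate the contribution of their common
atoms by polarization, and bound its mean and its fluctuation separately.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelims} fixes the notation. The upper bounds are stated in
Section~\ref{sec:listapprox} and the matching constructions in
Section~\ref{sec:examples}. Section~\ref{sec:open} lists what remains open. The
proofs are in the appendix.

\section{Preliminaries}\label{sec:prelims}

As in~\cite{AGNR}, a \emph{dictionary} is a real $m\times N$ matrix whose
columns $\vA_1,\dots,\vA_N$ are unit vectors spanning $\R^m$. The spanning
condition plays no role here: appending an orthonormal basis of the orthogonal
complement of the atoms enforces it without raising the coherence. From now on
$\|\cdot\|$ is the Euclidean norm, $\|\vb\|=1$ and $0\le\eps<1$. A vector is
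\emph{$k$-sparse} if it has at most $k$ nonzero entries. We write $\vx_S$ for
$\vx$ with the entries outside $S$ set to zero, and $\circ$ for the entrywise
product. For a matrix $\mv Z$, we let $|\mv Z|_1$ be the sum of the absolute
values of its entries.

\begin{defn}[Families and list size]
A \emph{$(k,R)$-family} is a sequence $\vx_1,\dots,\vx_L$ of $k$-sparse vectors
such that each index lies in at most $R$ of their supports. Repetitions are
allowed, and $R>0$ need not be an integer. The \emph{list size}
$L(\vA,k,\eps,R)$ is the largest length of a $(k,R)$-family with distinct
supports whose members all solve~\eqref{eq:problem} for one and the same $\vb$.
\end{defn}

The problem of listing the supports of the solutions of~\eqref{eq:problem} is
called \listapprox in~\cite{AGNR}.

\begin{defn}[Coherence and generalized coherence~\cite{AGNR}]\label{def:coh}
The \emph{coherence} of $\vA$ is $\mu(\vA)=\max_{a\ne c}|\inner{\vA_a,\vA_c}|$.
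The \emph{generalized coherence} $\mu_k(\vA)$ is the least $\theta\ge0$ such that
$|\inner{\vA\vx,\vA\vx'}|\le\theta\|\vA\vx\|\|\vA\vx'\|$ for all $k$-sparse
$\vx,\vx'$ with disjoint supports.
\end{defn}

We have $\mu_k(\vA)<1$ whenever $k<\spark(\vA)/2$, where the spark is the least
number of linearly dependent atoms~\cite[Proposition 3.8]{AGNR}. We also use
Wielandt's inequality (see~\cite{HJ}) in the following form. If
$0<\alpha\le\beta$ and $\alpha\|\vw\|^2\le\|\vA\vw\|^2\le\beta\|\vw\|^2$ for all
$2k$-sparse $\vw$, then
\begin{equation}\label{eq:wielandt}
  \mu_k(\vA)\le\frac{\beta-\alpha}{\beta+\alpha}.
\end{equation}
Finally, $\nu_k(\mu)$ increases from $0$ to $1$ as $\mu$ goes from $0$ to
$1/(2k-1)$, and $\ell(\theta,\eps)$ is at least $1$ and nondecreasing in $\theta$.

\section{\listapprox}\label{sec:listapprox}

\subsection{List size bound in terms of the coherence}

\begin{thm}[Sharp bound for overlapping lists]\label{thm:main}
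Let $\mu(\vA)\le\mu\le1/(2k-1)$ and $\nu=\nu_k(\mu)$. For every unit vector
$\vb$ and every $(k,R)$-family $\vx_1,\dots,\vx_L$,
\begin{equation}\label{eq:UP}
  \sum_{i=1}^L\|\vA\vx_i-\vb\|^2\ \ge\ (1-\nu)(L-R).
\end{equation}
In particular, if $\eps^2<1-\nu=\frac{1-(2k-1)\mu}{1-(k-1)\mu}$, then
\begin{equation}\label{eq:main}
  L(\vA,k,\eps,R)\ \le\ \left\lfloor R\cdot\frac{1-\nu}{1-\nu-\eps^2}\right\rfloor .
\end{equation}
\end{thm}

The theorem rests on the following inequality, in which no dictionary appears.

\begin{lmm}[Matrices with sparse rows and columns]\label{lem:key}
Let $0<R\le L$. Suppose that $\mv X\in\R^{L\times N}$ has at most $k$ nonzero
entries in each row and at most $R$ in each column. Let $\mv z\in\R^N$ be its
vector of column sums. Then
\begin{equation}\label{eq:key}
  \big|R\,\mv X^{T}\mv X-\mv z\mv z^{T}\big|_1
  \ \le\ k\left((L+R)\|\mv X\|_F^2-2\|\mv z\|^2\right).
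\end{equation}
\end{lmm}

Without the term $-2\|\mv z\|^2$, this would follow from the triangle and
Cauchy--Schwarz inequalities. That term is what makes~\eqref{eq:UP} sharp.

Taking $R=L^\gamma$ gives a direct comparison with Theorem~\ref{thm:old-overlap}.

\begin{cor}[Overlap $L^\gamma$]\label{cor:gamma}
Let $\mu(\vA)\le\mu<1/(2k-1)$ and $\eps^2<1-\nu_k(\mu)$. For every
$0\le\gamma<1$,
\[
  L(\vA,k,\eps,L^\gamma)\le\ell(\nu_k(\mu),\eps)^{1/(1-\gamma)} .
\]
The hypothesis of Theorem~\ref{thm:old-overlap} implies the present one, and
under it the constant $11$ can be replaced by $23/22$.
\end{cor}

\subsection{List size bound in terms of the generalized coherence}

\begin{thm}[Overlapping lists in arbitrary dictionaries]\label{thm:gen}
Let $\mu_k(\vA)\le\theta<1$ and put
$C=\min\{8,\ (1+\theta)^2/(1-\theta)\}$. For every unit vector $\vb$ and every
$(k,R)$-family $\vx_1,\dots,\vx_L$,
\begin{equation}\label{eq:UP-gen}
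  \sum_{i=1}^L\|\vA\vx_i-\vb\|^2\ \ge\ (1-\theta)(L-CR).
\end{equation}
In particular, if $\eps^2<1-\theta$, then
$L(\vA,k,\eps,R)\le CR\cdot\ell(\theta,\eps)$.
\end{thm}

The constant $C$ tends to $1$ as $\theta\to0$, but it cannot be replaced by $1$
in general (Proposition~\ref{prop:not-one}). So, in contrast with the disjoint
case, the sharp coherence bound is not a special case of the same bound for
$\mu_k$.

Both theorems can be read as saying that a list of solutions always has a
popular atom.

\begin{cor}[Overlap $o(L)$ and unrestricted lists]\label{cor:popular}
Suppose that $\eps^2<1-\mu_k(\vA)$ and let $K=8\,\ell(\mu_k(\vA),\eps)$. In every
nonempty finite list of solutions of~\eqref{eq:problem}, some atom occurs in at
least a $1/K$ fraction of the supports. Hence:
\begin{enumerate}
\item[(a)] for any function $R(L)=o(L)$, the size of a list with overlap $R(L)$
is bounded in terms of $K$ and that function alone;
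\item[(b)] the total number of supports of solutions is at most
$K\sum_{j<k}\binom{N-1}{j}$.
\end{enumerate}
Under the hypotheses of~\eqref{eq:main}, one may take $K=\ell(\nu,\eps)$ instead.
\end{cor}

\subsection{Relationship to known results}

\begin{itemize}
\item The case $R=1$ of~\eqref{eq:main} is~\cite[Corollary 3.11]{AGNR}.
Corollary~\ref{cor:popular}(a) gives the conclusion of~\cite[Theorem 3.3]{AGNR}
under a hypothesis that involves neither $L$ nor the overlap function, with a
bound governed by the distance to the radius.

\item An orthonormal basis can have $\binom{N-1}{k-1}$ supports of
solutions~\cite[Proposition 3.1]{AGNR}. By Corollary~\ref{cor:popular}(b), for
fixed $k$ and $N\to\infty$ no dictionary exceeds this by more than a factor
$K+o(1)$ inside the radius.

\item If $N\ge2m$, the Welch bound~\cite{Wel74} gives $\mu\ge1/\sqrt{2m}$. All
bounds that need $\mu k=O(1)$ are then limited to $k=O(\sqrt m)$.
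Theorem~\ref{thm:gen} is not. For instance, a random $\pm1/\sqrt m$ matrix with
$m\ge c_\delta\,k\log(eN/k)$ satisfies, with high probability, the hypothesis
of~\eqref{eq:wielandt} with $\alpha=1-\delta$ and
$\beta=1+\delta$~\cite{BDDW08}. Taking $\theta=\delta=(1-\eps^2)/2$ gives
$L(\vA,k,\eps,R)\le9R/(1-\eps^2)$ for all $R$.
\end{itemize}

\section{Examples}\label{sec:examples}

Our basic example has $q$ blocks of $k$ atoms, with inner product $-\mu$ inside
a block and $+\mu$ across blocks. For $q=2$ this is the dictionary
of~\cite[Proposition 3.12]{AGNR}; see also~\cite{CWX10} for $\mu=1/(2k-1)$.

\begin{lmm}[Block dictionary]\label{lem:block}
Let $k,q\ge1$ and $0\le\mu\le1/(2k-1)$. There are a dictionary with $qk$ atoms
and coherence at most $\mu$, a unit vector $\vb$, and vectors
$\vx_1,\dots,\vx_q$ with disjoint supports of size $k$, such that
\[
  \|\vA\vx_i-\vb\|^2=(1-\nu_k(\mu))(1-1/q)\qquad\text{for all }i .
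\]
\end{lmm}

Repeating each $\vx_i$ exactly $R$ times gives equality in~\eqref{eq:UP} with
$L=qR$. For the list size we need distinct supports. Let $L^*(\mu,k,\eps,R)$ be
the supremum of $L(\vA,k,\eps,R)$ over all dictionaries, of any size, with
coherence at most $\mu$.

\begin{thm}[Tightness]\label{thm:tight}
Let $k,R\ge1$ be integers and $\mu\ge0$. Then $L^*(\mu,k,\eps,R)$ is finite if
and only if $\mu<1/(2k-1)$ and $\eps^2<1-\nu_k(\mu)$. In that range, with
$\ell_j=\ell(\nu_j(\mu),\eps)$, we have
$L^*(\mu,k,\eps,1)=\lfloor\ell_k\rfloor$, and for $k\ge2$,
\begin{equation}\label{eq:sandwich}
  R\left(\lceil\ell_{k-1}\rceil-1\right)\ \le\ L^*(\mu,k,\eps,R)\ \le\
  \lfloor R\,\ell_k\rfloor .
\end{equation}
\end{thm}

To see how close the two sides are, fix $\theta\in(0,1)$ and
$0<\eps^2<1-\theta$, and put $\ell=\ell(\theta,\eps)$ and
$q=\lceil\ell\rceil-1\ge1$. For each $k$ let $\mu=\theta/(k+(k-1)\theta)$, so
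that $\nu_k(\mu)=\theta$. As $k\to\infty$, $\ell_{k-1}$ tends to $\ell_k=\ell$
from below. For all large $k$, then, \eqref{eq:sandwich} reads
$qR\le L^*\le\lfloor R\ell\rfloor$. This has two consequences. First,
\eqref{eq:main} is attained whenever $q<\ell<q+1/R$, which for every $q$, $R$
and $\theta$ happens on an interval of values of $\eps$. Second, since
$q\ge\ell/2$ and these dictionaries have $\mu_k\le\theta$, the list size bound
in Theorem~\ref{thm:gen} is optimal, as a function of $\theta$, $\eps$ and $R$,
up to a factor of $16$.

We next describe what happens once the radius is reached.

\begin{prop}[At and beyond the radius]\label{prop:beyond}
Let $0<\mu<1/(2k-1)$, $\nu=\nu_k(\mu)$ and $R\ge1$. Consider dictionaries in
$\R^m$ of coherence at most $\mu$.
\begin{enumerate}
\item[(a)] If $\eps^2=1-\nu$, then all of them satisfy
$L(\vA,k,\eps,R)\le2kRm$, and one of them satisfies
$L(\vA,k,\eps,1)\ge\lfloor m/k\rfloor$.
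\item[(b)] If $\eps^2>1-\nu$, then there is $c=c(\mu,k,\eps)>0$ such that, for
all large $m$, one of them satisfies $L(\vA,k,\eps,1)\ge e^{cm}$.
\end{enumerate}
\end{prop}

The last example shows that Theorem~\ref{thm:gen} must lose a constant.

\begin{prop}\label{prop:not-one}
There is a $4\times4$ dictionary with $\mu_3(\vA)\le2/3$ and
$L(\vA,3,\frac14,3)\ge4>3\,\ell(\frac23,\frac14)$.
\end{prop}

\section{Open Questions}\label{sec:open}

We have found the exact radius for all parameters. For $R\ge2$, however, we have
found the exact list size only where the two sides of~\eqref{eq:sandwich} meet,
and it would be interesting to close the remaining gap. We also do not know the
best absolute constant in Theorem~\ref{thm:gen}. Finally, our proof of
Lemma~\ref{lem:key} splits a matrix into its positive and negative parts. Does
Theorem~\ref{thm:main} hold unchanged for complex dictionaries?

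\appendix

\section{Missing Proofs from Section~\ref{sec:listapprox}}

\subsection{Proof of Lemma~\ref{lem:key}}

For $s,t\ge0$ define
\[
  \psi(s,t)=s^2-\big(\max\{s-t,0\}\big)^2 .
\]
This is twice the Huber function of $s$ with threshold $t$. It satisfies
\begin{gather}
  0\le\psi(s,t)\le s^2,\qquad \psi(s,0)=0,\qquad
  \psi(s,t)+\psi(t,s)=2st, \label{eq:psi1}\\
  2sd\le\psi(s,t)+d^2\qquad\text{for every real }d\le t. \label{eq:psi2}
\end{gather}
The identity in~\eqref{eq:psi1} is $s^2+t^2-(s-t)^2=2st$. For~\eqref{eq:psi2},
note that $2sd-d^2=s^2-(s-d)^2$ and that $|s-d|\ge\max\{s-t,0\}$.

For $f\in\R^L$ and $W\subseteq[L]$ write $f(W)=\sum_{i\in W}f_i$ and
$z_f=f([L])$. If $f$ is nonnegative and has at most $R$ nonzero entries, define
$h^f\in\R^L$ by
\[
  h^f_i=\sum_{j=1}^L\psi(f_i,f_j).
\]
By~\eqref{eq:psi1},
\begin{equation}\label{eq:h}
  0\le h^f_i\le Rf_i^2\qquad\text{and}\qquad \sum_{i=1}^Lh^f_i=z_f^2 .
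\end{equation}
We first prove an inequality for a single pair of columns.

\begin{lmm}\label{lem:pair}
Let $f,g\in\R^L$ be nonnegative with at most $R$ nonzero entries each, and let
$U=\supp f\cap\supp g$. Then
\[
  h^f(U)+h^g(U)-R\sum_{i\in U}(f_i-g_i)^2
  \ \le\ 2\min\{R\inner{f,g},\ z_fz_g\}.
\]
\end{lmm}

\begin{proof}
By~\eqref{eq:h}, the left side is at most
$R\sum_{i\in U}\big(f_i^2+g_i^2-(f_i-g_i)^2\big)=2R\inner{f,g}$.

For the other bound we may assume by symmetry that $z_f\ge z_g$. Put
$W=\supp f\setminus U$, $d=f-g$ and $e=\sum_{j\in U}d_j^2$. Since
$z_g\ge g(U)$, we have $0\le z_f-z_g\le f(W)+d(U)$. We square this and bound the
three resulting terms:
\begin{align*}
  f(W)^2&=\sum_{i\in W}\sum_{j\in W}\psi(f_i,f_j),\\
  2f(W)\,d(U)&\le\sum_{i\in W}\sum_{j\in U}\psi(f_i,f_j)+|W|\,e,\\
  d(U)^2&\le|U|\,e .
\end{align*}
The first line uses~\eqref{eq:psi1}. The second uses~\eqref{eq:psi2} together
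with $d_j\le f_j$. The third is Cauchy--Schwarz. As $|W|+|U|\le R$, adding them
gives $(z_f-z_g)^2\le h^f(W)+Re$. Hence, by~\eqref{eq:h},
\[
  h^f(U)+h^g(U)-Re\ \le\ z_f^2-h^f(W)+z_g^2-Re
  \ \le\ z_f^2+z_g^2-(z_f-z_g)^2\ =\ 2z_fz_g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Suppose first that $\mv X=(x_{ia})$ is nonnegative. Let $\mv M=\mv X^T\mv X$,
let $S_i$ be the support of row $i$, and let $h_{ia}=h^f_i$, where $f$ is column
$a$. We use $|P-Q|=P+Q-2\min\{P,Q\}$ and Lemma~\ref{lem:pair}. For all
$a,c\in[N]$, equal or not, they give
\[
  |RM_{ac}-z_az_c|\ \le\ z_az_c+\sum_{i:\,a,c\in S_i}
  \Big(Rx_{ia}x_{ic}+R(x_{ia}-x_{ic})^2-h_{ia}-h_{ic}\Big).
\]
By Cauchy--Schwarz over the rows,
\[
  \sum_{a,c}z_az_c=\Big(\sum_i\sum_{a\in S_i}x_{ia}\Big)^2
  \le L\sum_i\sum_{a,c\in S_i}x_{ia}x_{ic}.
\]
Summing over all ordered pairs $(a,c)$, we obtain
\begin{align}
  |R\mv M-\mv z\mv z^T|_1
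  &\le\sum_i\sum_{a,c\in S_i}
     \Big((L+R)x_{ia}x_{ic}+R(x_{ia}-x_{ic})^2-h_{ia}-h_{ic}\Big)\notag\\
  &\le\sum_i\sum_{a,c\in S_i}
     \Big(\frac{L+R}2\,(x_{ia}^2+x_{ic}^2)-h_{ia}-h_{ic}\Big)\label{eq:s1}\\
  &=\sum_i|S_i|\sum_{a\in S_i}\Big((L+R)x_{ia}^2-2h_{ia}\Big)\notag\\
  &\le k\left((L+R)\|\mv X\|_F^2-2\|\mv z\|^2\right).\label{eq:s2}
\end{align}
Step~\eqref{eq:s1} uses $R\le(L+R)/2$. Step~\eqref{eq:s2} uses~\eqref{eq:h}
twice. Each summand is at least $(L-R)x_{ia}^2\ge0$, so $|S_i|$ may be raised to
$k$, and $\sum_{i:\,a\in S_i}h_{ia}=z_a^2$.

For general $\mv X$, write $\mv X=\mv X^+-\mv X^-$ with positive and negative
parts taken entrywise, and consider the $L\times2N$ matrix
$\mv X'=[\mv X^+,\mv X^-]$. It is nonnegative, obeys the same row and column
bounds, and has the same Frobenius norm. Its column sums $z_a^\pm\ge0$ satisfy
$(z_a^+)^2+(z_a^-)^2\ge(z_a^+-z_a^-)^2=z_a^2$. So the right side
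of~\eqref{eq:key} is no larger for $\mv X'$ than for $\mv X$. The form
$R\inner{f,g}-z_fz_g$ is bilinear, so each entry of
$R\mv X^T\mv X-\mv z\mv z^T$ is a signed sum of the four corresponding entries
for $\mv X'$. So the left side of~\eqref{eq:key} is no smaller for $\mv X'$ than
for $\mv X$. The inequality for $\mv X'$ therefore implies the one for $\mv X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The following standard step removes $\vb$ from the problem. We use it for both
main theorems.

\begin{lmm}\label{lem:dual}
Let $\lambda\ge0$. Suppose that every $(k,R)$-family of length $L$ satisfies
\begin{equation}\label{eq:dual}
  \Big\|\sum_i\vA\vx_i\Big\|^2\le\lambda\sum_i\|\vA\vx_i\|^2 .
\end{equation}
Then $\sum_i\|\vA\vx_i-\vb\|^2\ge L-\lambda$ for every such family and every
unit vector $\vb$.
\end{lmm}

\begin{proof}
Let $\mv y_i$ be the orthogonal projection of $\vb$ onto the span of the atoms
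indexed by $\supp\vx_i$. Then $\mv y_i=\vA\vx_i'$ with
$\supp\vx'_i\subseteq\supp\vx_i$, so the $\vx_i'$ form a $(k,R)$-family. Put
$s=\sum_i\|\mv y_i\|^2$. We have
$s=\inner{\vb,\sum_i\mv y_i}\le\sqrt{\lambda s}$, and so $s\le\lambda$. Hence
$\sum_i\|\vA\vx_i-\vb\|^2\ge\sum_i(1-\|\mv y_i\|^2)\ge L-\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality~\eqref{eq:UP} is trivial if $R>L$, so let $R\le L$. By
Lemma~\ref{lem:dual}, it is enough to prove~\eqref{eq:dual} with
$\lambda=R+\nu(L-R)$.

Let $\mv X$ have rows $\vx_1,\dots,\vx_L$, and put
\[
  \mv z=\sum_i\vx_i,\qquad \mv M=\mv X^T\mv X,\qquad
  \mv D=R\mv M-\mv z\mv z^T,\qquad t=\tr\mv M,\qquad \Delta=\tr\mv D .
\]
Cauchy--Schwarz in each column gives $\Delta=Rt-\|\mv z\|^2\ge0$.
Cauchy--Schwarz in each row gives $|\mv M|_1\le\sum_i\|\vx_i\|_1^2\le kt$. In
this notation, Lemma~\ref{lem:key} says that
\[
  |\mv D|_1\le k\big((L-R)t+2\Delta\big).
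\]
Let $\mv Z=\lambda\mv M-\mv z\mv z^T=\mv D+\nu(L-R)\mv M$. Since the atoms are
unit vectors with coherence at most $\mu$,
\begin{align*}
  \lambda\sum_i\|\vA\vx_i\|^2-\|\vA\mv z\|^2
  &=\sum_{a,c}\inner{\vA_a,\vA_c}Z_{ac}
   \ \ge\ \tr\mv Z-\mu\sum_{a\ne c}|Z_{ac}|\\
  &\ge(1+\mu)\tr\mv Z-\mu|\mv Z|_1\\
  &\ge(1+\mu)\big(\Delta+\nu(L-R)t\big)-\mu k\big((1+\nu)(L-R)t+2\Delta\big)\\
  &=\big(1-(2k-1)\mu\big)\Delta+\big(\nu(1-(k-1)\mu)-k\mu\big)(L-R)t .
\end{align*}
In the last line the first term is nonnegative, and the second vanishes by the
definition of $\nu$. This proves~\eqref{eq:UP}. If all errors are at most
$\eps$, then $L\eps^2\ge(1-\nu)(L-R)$, which rearranges to~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gamma}}

\begin{proof}
Write $\nu=\nu_k(\mu)$. By~\eqref{eq:main}, a list of size $L$ with overlap
$L^\gamma$ satisfies $L\le L^\gamma\ell(\nu,\eps)$. This is the first claim.

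Now suppose that $24(\mu k)^{1-\gamma}\le1-\eps^2$. Then $\mu k<1$, so
$\mu k\le(\mu k)^{1-\gamma}\le(1-\eps^2)/24$. It follows that $\mu<1/(2k-1)$ and
$\nu\le\frac{24}{23}\mu k\le(1-\eps^2)/23$. Therefore
$\ell(\nu,\eps)\le1/(1-\eps^2-\nu)\le\frac{23}{22}\cdot\frac1{1-\eps^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Put $\kappa=(1+\theta)/(1-\theta)$. Let $I$ and $J$ be disjoint sets of size at
most $k$. By the definition of $\mu_k$, every $\vw$ supported in $I\cup J$
satisfies
\begin{equation}\label{eq:Q}
  (1-\theta)\,Q(\vw)\le\|\vA\vw\|^2\le(1+\theta)\,Q(\vw),
  \qquad\text{where } Q(\vw)=\|\vA\vw_I\|^2+\|\vA\vw_J\|^2 .
\end{equation}
We draw two consequences. The first is a variant of the polarization argument
behind Wielandt's inequality.

\begin{lmm}\label{lem:polar}
If $\vx$ and $\vx'$ are $k$-sparse and $S=\supp\vx$, then
\[
  \inner{\vA\vx,\vA\vx'}\le\frac\theta2\big(\|\vA\vx\|^2+\|\vA\vx'\|^2\big)
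  +(1-\theta^2)\inner{\vA\vx,\vA\vx'_S}.
\]
\end{lmm}

\begin{proof}
Apply~\eqref{eq:Q} with $I=S$ and $J=\supp\vx'\setminus S$. This gives
\begin{align*}
  4\inner{\vA\vx,\vA\vx'_S}=Q(\vx+\vx')-Q(\vx-\vx')
  &\ge\frac{\|\vA(\vx+\vx')\|^2}{1+\theta}-\frac{\|\vA(\vx-\vx')\|^2}{1-\theta}\\
  &=\frac{4\inner{\vA\vx,\vA\vx'}-2\theta(\|\vA\vx\|^2+\|\vA\vx'\|^2)}{1-\theta^2}.
  \qedhere
\end{align*}
\end{proof}

The second adapts the classical random-sign proof that a normalized
unconditional basis of a Hilbert space is a Riesz basis. Here only balanced
signs are available.

\begin{lmm}\label{lem:signs}
Let $\vw$ be $2k$-sparse. Then:
\begin{enumerate}
\item[(a)] $\kappa^{-1}\|\vw\|^2\le\|\vA\vw\|^2\le\kappa\|\vw\|^2$;
\item[(b)] $\|\vA(\mv d\circ\vw)\|\le\sqrt\kappa\,\|\vA\vw\|$ for every
$k$-sparse $\mv d\in[0,1]^N$.
\end{enumerate}
\end{lmm}

\begin{proof}
List the nonzero vectors $w_a\vA_a$, padded with zero vectors, as
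$\mv v_1,\dots,\mv v_{2k}$. Call $\sigma\in\{\pm1\}^{2k}$ \emph{balanced} if its
entries sum to zero. Given such a $\sigma$, let $I$ and $J$ be the parts of
$\supp\vw$ that receive the signs $+1$ and $-1$. Changing the sign on $J$ does
not change $Q$, so~\eqref{eq:Q} gives
\begin{equation}\label{eq:flip}
  \kappa^{-1}\|\vA\vw\|^2\le\Big\|\sum_j\sigma_j\mv v_j\Big\|^2
  \le\kappa\|\vA\vw\|^2 .
\end{equation}

(a) A uniformly random balanced $\sigma$ has $\E\,\sigma_i\sigma_j=-1/(2k-1)$
for $i\ne j$. Since $\sum_j\|\mv v_j\|^2=\|\vw\|^2$, expanding the squares gives
\[
  \|\vw\|^2=\frac{2k-1}{2k}\,\E\Big\|\sum_j\sigma_j\mv v_j\Big\|^2
  +\frac1{2k}\|\vA\vw\|^2 .
\]
The claim now follows from~\eqref{eq:flip}.

(b) Write $\vA(\mv d\circ\vw)=\sum_j\delta_j\mv v_j$, with $\delta_j=0$ at the
padded positions. The $\delta_j$ lie in $[0,1]$ and at most $k$ of them are
nonzero, so their mean $\bar\delta$ is at most $1/2$. Hence the vector with
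entries $(\delta_j-\bar\delta)/(1-\bar\delta)$ lies in the polytope
$\{\tau\in[-1,1]^{2k}:\sum_j\tau_j=0\}$. At a vertex of this polytope at least
$2k-1$ entries are $\pm1$. The remaining entry is then an odd integer, and so it
is $\pm1$ too. Thus the vertices are balanced sign vectors. By convexity
and~\eqref{eq:flip},
\[
  \Big\|\sum_j\delta_j\mv v_j\Big\|
  \le\big(\bar\delta+(1-\bar\delta)\sqrt\kappa\big)\|\vA\vw\|
  \le\sqrt\kappa\,\|\vA\vw\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The list size bound follows from~\eqref{eq:UP-gen} by rearranging. Since
$C\ge1$, in proving~\eqref{eq:UP-gen} we may assume that $\rho=R/L<1$. By
Lemma~\ref{lem:dual}, it is enough to prove~\eqref{eq:dual} with
$\lambda=L-(1-\theta)(L-CR)$.

Let $\vx$ and $\vx'$ be independent, uniformly random members of a
$(k,R)$-family of length $L$, with supports $S$ and $S'$. If
$\E\|\vA\vx\|^2=0$ there is nothing to prove, so we scale the family to have
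$\E\|\vA\vx\|^2=1$. Put
\[
  \vu=\E\,\vx,\qquad
  V=1-\|\vA\vu\|^2=\tfrac12\,\E\|\vA(\vx-\vx')\|^2,\qquad
  v=\frac V{1-\theta}.
\]
In this notation~\eqref{eq:dual} is the inequality $1-v\le C\rho$.

Let $\Gamma=\E\inner{\vA\vx,\vA\vu_S}$. Taking expectations in
Lemma~\ref{lem:polar} gives $1-V\le\theta+(1-\theta^2)\Gamma$, that is,
\begin{equation}\label{eq:Gamma}
  1-v\le(1+\theta)\,\Gamma .
\end{equation}
Let $\mv p$ be the vector with entries $p_a=\Pr[a\in S]\le\rho$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:coord}
  u_a^2\le p_a\,\E\,x_a^2,\qquad\text{or equivalently}\qquad
  (1-p_a)u_a^2\le p_a\cdot\tfrac12\,\E(x_a-x_a')^2 .
\end{equation}

\emph{The constant $(1+\theta)^2/(1-\theta)$.} By Cauchy--Schwarz,
Lemma~\ref{lem:signs}(a) and~\eqref{eq:coord},
\[
  \Gamma^2\le\E\|\vA\vu_S\|^2\le\kappa\sum_ap_au_a^2
  \le\kappa\rho^2\,\E\|\vx\|^2\le\kappa^2\rho^2 .
\]
So~\eqref{eq:Gamma} gives $1-v\le(1+\theta)\kappa\rho$, as required.

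\emph{The constant $8$.} If $\sqrt v>1-\rho$, then $1-v<2\rho$ and we are done.
So assume that $\sqrt v\le1-\rho$. Then
\begin{equation}\label{eq:kV}
  \kappa V=(1+\theta)v\le2(1-\rho)^2 .
\end{equation}
Since $\E\,\vu_S=\mv p\circ\vu$, we can split $\Gamma$ into a product of means
and a covariance:
\begin{equation}\label{eq:split}
  \Gamma=\inner{\vA\vu,\vA(\mv p\circ\vu)}
  +\tfrac12\,\E\inner{\vA(\vx-\vx'),\ \vA(\vu_S-\vu_{S'})}.
\end{equation}

For the first term, define a random vector $\mv d$ by $d_a=p_a/(1-p_a)$ if
$a\in S\setminus S'$, and $d_a=0$ otherwise. It is $k$-sparse, with entries in
$[0,\rho/(1-\rho)]$. By independence,
\[
  \E\big[d_a(x_a-x_a')\big]=\frac{p_a}{1-p_a}\cdot\E[x_a]\cdot\Pr[a\notin S']
  =p_au_a .
\]
Hence, by Lemma~\ref{lem:signs}(b) and~\eqref{eq:kV},
\[
  \|\vA(\mv p\circ\vu)\|\le\E\big\|\vA\big(\mv d\circ(\vx-\vx')\big)\big\|
  \le\frac{\rho}{1-\rho}\sqrt{2\kappa V}\le2\rho .
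\]
As $\|\vA\vu\|\le1$, the first term of~\eqref{eq:split} is at most $2\rho$.

For the second term, note that $\vu_S-\vu_{S'}$ and $\vx-\vx'$ are both
$2k$-sparse. By Lemma~\ref{lem:signs}(a) and~\eqref{eq:coord},
\[
  \tfrac12\,\E\|\vA(\vu_S-\vu_{S'})\|^2\le\kappa\sum_ap_a(1-p_a)u_a^2
  \le\kappa\rho^2\cdot\tfrac12\,\E\|\vx-\vx'\|^2\le\kappa^2\rho^2V .
\]
By Cauchy--Schwarz and~\eqref{eq:kV}, the second term of~\eqref{eq:split} is at
most $\kappa\rho V\le2\rho$.

Thus $\Gamma\le4\rho$, and~\eqref{eq:Gamma} gives $1-v\le8\rho$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:popular}}

\begin{proof}
Given $L$ solutions, let $R$ be the largest number of their supports that share
an atom. Since $\eps<1$, the supports are nonempty and $R\ge1$.
Inequality~\eqref{eq:UP-gen}, or~\eqref{eq:UP} for the second value of $K$,
gives $L\le KR$. For (a), the inequality $R(L)/L\ge1/K$ holds for only finitely
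many $L$. For (b), an atom lies in only $\sum_{j<k}\binom{N-1}j$ sets of size at
most $k$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:examples}}

Below, $\mv I_n$ and $\mv J_n$ are the $n\times n$ identity and all-ones matrices.

\subsection{Proof of Lemma~\ref{lem:block}}

\begin{proof}
Consider
\[
  \mv G=\mv I_q\otimes\big((1+\mu)\mv I_k-2\mu\mv J_k\big)+\mu\mv J_{qk}.
\]
Its diagonal entries are $1$. Its other entries are $-\mu$ inside the $q$
diagonal blocks and $+\mu$ elsewhere. Each eigenvalue of
$(1+\mu)\mv I_k-2\mu\mv J_k$ is either $1+\mu$ or $1-(2k-1)\mu\ge0$. So $\mv G$
is positive semidefinite, and it is the Gram matrix of a dictionary of coherence
at most $\mu$.

The sum of the atoms in a block has squared norm $k(1-(k-1)\mu)>0$, and two
different block sums have inner product $k^2\mu$. The normalized block sums
$\mv y_1,\dots,\mv y_q$ therefore have pairwise inner products $\nu=\nu_k(\mu)$.
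Let $\vb$ be the unit vector in the direction of $\sum_i\mv y_i$. Then
$\inner{\vb,\mv y_i}^2=(1+(q-1)\nu)/q>0$. Take $\vx_i$ to be the multiple of the
indicator of block $i$ for which $\vA\vx_i=\inner{\vb,\mv y_i}\mv y_i$. Its
squared error is $1-\inner{\vb,\mv y_i}^2=(1-\nu)(1-1/q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
Finiteness in the stated range and all the upper bounds come from
Theorem~\ref{thm:main}.

If $\mu\ge1/(2k-1)$, then Lemma~\ref{lem:block}, applied with coherence
$1/(2k-1)$, gives $q$ disjoint exact solutions for every $q$. If $\mu<1/(2k-1)$
and $\eps^2\ge1-\nu_k(\mu)$, it gives $q$ disjoint solutions with error at most
$\eps$ for every $q$. In both cases $L^*=\infty$.

In the remaining range, $(1-\nu_k(\mu))(1-1/q)\le\eps^2$ is equivalent to
$q\le\ell_k$. So Lemma~\ref{lem:block} gives
$L^*(\mu,k,\eps,1)\ge\lfloor\ell_k\rfloor$.

For the lower bound in~\eqref{eq:sandwich}, let $q=\lceil\ell_{k-1}\rceil-1$. We
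may assume that $q\ge1$. Since $q<\ell_{k-1}$, Lemma~\ref{lem:block} with $k-1$
in place of $k$ gives $\vx_1,\dots,\vx_q$ with disjoint supports of size $k-1$
and errors strictly below $\eps$. Add $qR$ new dimensions and an orthonormal
basis of new atoms for them, indexed by pairs $(i,r)\in[q]\times[R]$. Let
$\vx_{i,r}$ be $\vx_i$ with a small nonzero coefficient added on the atom
$(i,r)$. These $qR$ vectors are $k$-sparse, have distinct supports, and use each
atom at most $R$ times. Their errors are at most $\eps$ if the new coefficients
are small enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:beyond}}

\begin{proof}
(a) For the lower bound, take Lemma~\ref{lem:block} with $q=\lfloor m/k\rfloor$
and complete the dictionary to one that spans $\R^m$.

For the upper bound, take a list of size $L$. Each support meets at most $kR$
supports of the list, itself included. So we can greedily choose $n\ge L/(kR)$
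solutions $\vx_1,\dots,\vx_n$ with disjoint supports. It is enough to show that
$n\le2m$, and we may assume that $n\ge2$.

Let $\mv y_i=\vA\vx_i/\|\vA\vx_i\|$ and $c_i=\inner{\mv y_i,\vb}$. The error
bound gives $c_i\ge\sqrt{1-\eps^2}=\sqrt\nu$. Theorem~\ref{thm:old-disjoint}
gives $\inner{\mv y_i,\mv y_j}\le\nu$ for $i\ne j$. So the vectors
$\mv y_i-c_i\vb$ have pairwise inner products
$\inner{\mv y_i,\mv y_j}-c_ic_j\le0$. None of them is zero, because
$\mv y_i=\vb$ would give $\inner{\mv y_i,\mv y_j}\ge\sqrt\nu>\nu$. By Rankin's
bound~\cite{Ran55}, $\R^m$ contains at most $2m$ nonzero vectors with pairwise
nonpositive inner products.

(b) By continuity we can choose $\mu'\in(0,\mu)$ with $1-\nu_k(\mu')\le\eps^2$.
Put $\delta=\mu-\mu'$, $d=\lfloor(m-1)/k\rfloor$ and
$n=\lfloor e^{d\delta^2/4}\rfloor$. By Hoeffding's inequality, two independent
uniform vectors in $\{\pm1/\sqrt d\}^d$ have an inner product of absolute value
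more than $\delta$ with probability at most $2e^{-d\delta^2/2}$. By a union
bound, there are unit vectors $\mv t_1,\dots,\mv t_n\in\R^d$ with
$|\inner{\mv t_i,\mv t_{i'}}|\le\delta$ for $i\ne i'$.

Let $\vw_1,\dots,\vw_k\in\R^k$ have Gram matrix $(1+\mu')\mv I_k-2\mu'\mv J_k$.
In $\R\oplus(\R^d\otimes\R^k)\subseteq\R^m$ define
\[
  \vA_{i,j}=\big(\sqrt{\mu'},\ \mv t_i\otimes\vw_j\big)\quad(i\in[n],\ j\in[k]),
  \qquad\qquad \vb=(1,\mv 0).
\]
The atoms are unit vectors. Two distinct atoms with the same $i$ have inner
product $-\mu'$. Since $\|\vw_j\|\le1$, two atoms with different $i$ have an
inner product of absolute value at most $\mu'+\delta=\mu$. The sum
$\mv v_i=\sum_j\vA_{i,j}$ satisfies
\[
  \frac{\inner{\mv v_i,\vb}^2}{\|\mv v_i\|^2}
  =\frac{k^2\mu'}{k(1-(k-1)\mu')}=\nu_k(\mu')\ge1-\eps^2 .
\]
So each of the $n$ disjoint blocks is the support of a solution. Completing the
dictionary to one that spans $\R^m$ finishes the proof.
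\end{proof}

\subsection{Proof of Proposition~\ref{prop:not-one}}

\begin{proof}
Let $\vA$ have Gram matrix $(\mv I_4+\mv J_4)/2$. Its eigenvalues are $1/2$ and
$5/2$, so $\mu_3(\vA)\le2/3$ by~\eqref{eq:wielandt}. Let $\mv s$ be the sum of
all four atoms, let $\vb=\mv s/\|\mv s\|$, and let $\mv v$ be the sum of any
three atoms. Then $\|\mv s\|^2=10$, $\|\mv v\|^2=6$ and
$\inner{\mv v,\mv s}=15/2$. The squared distance from $\vb$ to the line through
$\mv v$ is therefore $1-(15/2)^2/60=1/16$. So all four triples are supports of
solutions with $\eps=1/4$, and each atom lies in three of them. On the other
hand, $3\,\ell(\frac23,\frac14)=48/13<4$.
\end{proof}

\end{document}
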